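# The Combined Homotopy Method for Tame Multiobjective Optimization Problems with Weak Solutions at Infinity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xing and Wu proved that the combined homotopy path of a multiobjective optimization problem (MOP) on an unbounded convex set accumulates at KKT points, provided that there is no weak solution at infinity. This hypothesis fails even for simple coercive polynomials. We keep their homotopy and weaken the hypothesis. For $C^2$ data that are semialgebraic, or definable in an o-minimal structure, with convex constraints and a Slater point, only solutions at infinity along which the weighted objective decreases need to be excluded. In particular, coercivity suffices, and almost every path then has finite length and a single limit. An explicit example shows that coercivity does not suffice for real analytic data. For polynomial data satisfying the Mangasarian-Fromovitz condition, we remove both convexity and the condition at infinity by letting the homotopy parameter be complex. For almost every start the complex zero curve is connected. Continuation from that one start, along a suitable route, reaches a global minimizer of the weighted objective whenever one exists, and hence a weak efficient solution. Random routes find it with probability one.

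**Keywords:** Multiobjective Optimization; Unbounded Feasible Set; Homotopy Method; O-minimal Structure; Monodromy

## 1. Introduction

Models in economics and engineering often have several competing objectives and no natural bound on the decision variables. They lead to the problem

$$(MOP)\qquad \min f(x)\quad \text{s.t.}\quad g(x)\le 0,\quad x\in R^n,$$

where $f=(f_1,\dots,f_p)^T$ and $g=(g_1,\dots,g_m)^T$ are at least of class $C^2$. The objectives are not assumed convex.

The combined homotopy interior point method of Lin, Yu and Feng [1] was carried over to convex multiobjective programs by Lin, Zhu and Sheng [2] in 2003. In 2008, Song and Yao [3] treated bounded nonconvex feasible sets under a normal cone condition, which Zhao et al. [4] later relaxed. The 2026 convergence theorem of Ogunleye et al. [5] still assumes a bounded feasible set and a cone condition.

For unbounded sets, Xu et al. [6,7] treated variational inequalities that have no solution at infinity. In 2012, Xing and Wu [8] proved the multiobjective counterpart. If $g$ is convex, a Slater point exists and MOP has no weak solution at infinity, then almost every path has a nonempty limit set, and this set consists of KKT points. For nonconvex objectives, their theorem gives neither a single limit nor weak efficiency. Its hypothesis also excludes objectives of Rosenbrock type (Example 3.1).

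In this paper we prove three results about the homotopy of [8].

1. For definable data with convex constraints and a Slater point, almost every path converges to one KKT point unless it escapes along a curve on which the weighted objective strictly decreases (Theorem 3.1). After a fixed rescaling of the objectives, the existence of a weak efficient solution is enough for almost every linear perturbation of such a problem (Corollary 3.1).
2. The first result is false for real analytic data (Theorem 3.4).
3. For polynomial data satisfying the Mangasarian-Fromovitz condition, complex continuation from almost any single start reaches a global minimizer of the weighted objective whenever one exists (Theorem 3.2). No convexity, cone condition or condition at infinity is needed.

Several of the tools have earlier sources. Studying an objective along the curve where its gradient is radial is the tangency method of Hà and Pham [9]. Conditions at infinity of this kind give existence theorems for Pareto solutions in [10,11]. Graña Drummond and Peterzil [12] used o-minimality to prove convergence of central paths. De Loera, Sturmfels and Vinzant [13] studied the central path of a linear program as part of an irreducible algebraic curve.

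It is also classical that complex homotopies find all isolated solutions of a polynomial system, either from many start solutions [14] or by monodromy in a space of coefficients [15]. In Theorem 3.2 the problem and the single start stay fixed, only the scalar homotopy parameter moves, and the set of minimizers may be nonisolated and unbounded.

Section 2 recalls the homotopy and the lemmas we need. Section 3 states and proves the results.

We write $\Omega=\{x:g(x)\le0\}$, $\Omega^0=\{x:g(x)<0\}$, $I(x)=\{j:g_j(x)=0\}$ and $\Delta=\{\lambda\in R^p_+:\sum_i\lambda_i=1\}$. The matrices $\nabla f$ and $\nabla g$ are Jacobians, and $U=\operatorname{diag}(u)$. A function is *coercive on* $\Omega$ if it tends to $+\infty$ as $\|x\|\to\infty$ in $\Omega$.

## 2. Preliminaries

**Definition 2.1** A point $x\in\Omega$ is a *weak efficient solution* if no $y\in\Omega$ satisfies $f_i(y)<f_i(x)$ for all $i$. It is *efficient* if no $y\in\Omega$ satisfies $f(y)\le f(x)$ and $f(y)\neq f(x)$.

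A minimizer of $\lambda^Tf$ on $\Omega$, with $\lambda\in\Delta$, is weak efficient. It is efficient if all $\lambda_i>0$. The KKT system of MOP is

$$\nabla f(x)^T\lambda+\nabla g(x)^Tu=0,\qquad Ug(x)=0,\qquad (x,\lambda,u)\in\Omega\times\Delta\times R^m_+.\tag{1}$$

**Definition 2.2** [8] A sequence $x^k\in\Omega$ with $\|x^k\|\to\infty$ is a *weak solution at infinity* if there are $\lambda^k\in\Delta$ such that, for each $y\in\Omega$,
$$(\lambda^k)^T\nabla f(x^k)(y-x^k)\ge0\quad\text{for all large }k.$$

In [8] the point $y$ is restricted to a ball about $x^k$, so a sequence as above also qualifies there. We call the absence of such sequences **condition (D)**. The word "no" is missing from the printed condition (D) of [8], but the abstract and proof of that paper use it.

Fix $\lambda^0\in\Delta$ and put
$$F=(\lambda^0)^Tf.$$
The homotopy of [8] contains the block $(1-\mu)(1-\sum_i\lambda_i)e-\mu(\lambda-\lambda^0)=0$, where $e=(1,\dots,1)^T$. For $\mu\in(0,1]$, adding its components gives $\sum_i\lambda_i=1$, and then $\lambda=\lambda^0$. For a start $(x^0,u^0)\in\Omega^0\times R^m_{++}$, that homotopy is therefore

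$$H(x,u,\mu)=\begin{bmatrix}(1-\mu)\big(\nabla F(x)+\nabla g(x)^Tu\big)+\mu(x-x^0)\\ Ug(x)-\mu U^0g(x^0)\end{bmatrix}=0.\tag{2}$$

Put
$$b=-U^0g(x^0),\qquad \beta=\sum_jb_j,\qquad P(x)=-\sum_jb_j\log(-g_j(x)).$$
The map $(x^0,u^0)\mapsto(x^0,b)$ is a diffeomorphism of $\Omega^0\times R^m_{++}$, so it preserves null sets. For $\mu\ne0$, equation (2) says that no $g_j(x)$ vanishes, that $u_j=-\mu b_j/g_j(x)$, and that

$$\Phi_b(x,\mu):=x+(1-\mu)\Big(\frac{\nabla F(x)}{\mu}-\sum_jb_j\frac{\nabla g_j(x)}{g_j(x)}\Big)=x^0.\tag{3}$$

Note that $\Phi_b(x,1)=x$. For $x\in\Omega^0$ and $0<\mu<1$, equation (3) reads

$$\nabla F(x)+\mu\nabla P(x)+t(x-x^0)=0,\qquad t:=\frac{\mu}{1-\mu}\ge\mu,\tag{4}$$

and $\mu\nabla P(x)=\nabla g(x)^Tu$.

"Definable", or "tame", always means definable in one fixed o-minimal expansion of the real field [16]. Semialgebraic functions are definable in every such structure. Functions built from them with $\exp$ and $\log$ are definable in a common one. Derivatives of definable functions are definable.

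**Lemma 2.1** [16] A definable set is a finite union of definable cells, and its connected components are definable. A definable function on an open interval is, near each end of the interval, $C^1$ and either constant or strictly monotone.

**Lemma 2.2** (Sard [17]) Let $\Psi$ map an open subset of $R^{k+1}$ to $R^k$. If $\Psi$ is $C^2$, or is $C^1$ and definable, then its critical values form a null set.

The definable case follows by splitting the critical set into finitely many $C^2$ cells on which $\Psi$ is $C^2$ [16]. For general data, applying this lemma to (2) requires $f,g\in C^3$. The same is true of the argument in [8], although only $C^2$ is stated there.

**Lemma 2.3** [17] A connected one-dimensional $C^1$ manifold with exactly one boundary point is diffeomorphic to $[0,\infty)$.

**Lemma 2.4** ([18, Corollaire 5.1] and [19, III.10.7]) Let $X$ be a smooth complex algebraic variety and let $\Psi:X\to\mathbb C^k$ be a morphism. There is a nonempty Zariski open set $V\subset\mathbb C^k$ over which $\Psi$ is a submersion and a locally trivial fibration in the Euclidean topology.

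## 3. Main Results

We first single out the solutions at infinity that can actually carry the path away.

**Definition 3.1** A continuous curve $x:[0,\infty)\to\Omega$ with $\|x(\tau)\|\to\infty$ is an *escape curve* if, for each $y\in\Omega$,
$$\nabla F(x(\tau))^T(y-x(\tau))>0\quad\text{for all large }\tau.$$
It is *descending* if, in addition, $F(x(\tau))$ is strictly decreasing for large $\tau$, and either $F(x(\tau))\to-\infty$ or there are $u(\tau)\ge0$ such that, along the curve,

$$\|x\|\,\|\nabla F(x)+\nabla g(x)^Tu\|\to0,\qquad u^Tg(x)\to0.\tag{5}$$

Condition (D) excludes all escape curves. There is no descending escape curve in any of the following cases:

- $F$ is coercive on $\Omega$.
- $F$ is bounded below on $\Omega$, and no sequence in $\Omega\times R^m_+$ with $\|x\|\to\infty$ and $F$ bounded satisfies (5). This is a weak Palais-Smale condition.
- $F$ is convex and has a minimizer on $\Omega$. Here one takes $y$ to be the minimizer.

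**Example 3.1** Let $\Omega=\{x\in R^2:x_2\ge0\}$ and
$$f_{1,2}(x)=x_1^2+(x_2-x_1^2)^2\pm x_1.$$
For every $\lambda^0$, the curve $x(\tau)=(\tau,\tau^2+2)$ satisfies
$$\nabla F(x(\tau))=(-6\tau+\lambda^0_1-\lambda^0_2,\,4)^T,\qquad \nabla F(x(\tau))^T(y-x(\tau))=2\tau^2+O(\tau).$$
So every weight has a solution at infinity, and (D) fails. But $F$ is coercive, so no escape curve is descending.

We use the following conditions.

- **(A)** $\Omega^0\neq\emptyset$.
- **(B)** For each $x\in\Omega$, no nontrivial nonnegative combination of the vectors $\nabla g_j(x)$, $j\in I(x)$, vanishes (the Mangasarian-Fromovitz condition).
- **(C)** Each $g_j$ is convex, and $f,g$ are either $C^3$, or $C^2$ and definable.

**Theorem 3.1** Suppose that (A) and (C) hold, and let $\lambda^0\in\Delta$. For almost all $(x^0,u^0)\in\Omega^0\times R^m_{++}$, the component $\Gamma$ of $H^{-1}(0)$ in $\Omega^0\times R^m_{++}\times(0,1]$ that contains $(x^0,u^0,1)$ is a $C^1$ curve starting there. It has the following properties.

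1) If there is no escape curve, then $\Gamma$ has a limit point $(\bar x,\bar u,0)$. For every such point, $(\bar x,\lambda^0,\bar u)$ solves (1).

2) If $f,g$ are definable and there is no *descending* escape curve, then $\Gamma$ has finite length and converges to a single point $(\bar x,\bar u,0)$, and $(\bar x,\lambda^0,\bar u)$ solves (1).

Part 1) is a slight refinement of the theorem of [8], proved by the argument of [6-8]. The substantial change is in part 2).

For polynomial data, (2) makes sense over $\mathbb C$. Put
$$Z=\{(x,u,\mu)\in\mathbb C^{n+m+1}:H=0,\ \mu\ne0\},\qquad T=\{(x,u):(x,u,0)\in\overline Z\}.$$
Given a finite set $\Sigma\subset\mathbb C$ containing $0$ and $1$, a *route* is a polygonal path from $1$ to $0$ that meets $\Sigma$ only at its two ends.

**Theorem 3.2** Let $f,g$ be real polynomial maps of degree at most $d$, where $d\ge1$, satisfying (A) and (B). Let $\lambda^0\in\Delta$. For almost all $(x^0,u^0)\in\Omega^0\times R^m_{++}$ there is a finite set $\Sigma$ for which the following hold.

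1) $Z$ is a smooth connected complex curve. As $\mu$ follows any route, the solution $(x^0,u^0,1)$ has a unique continuation in $Z$. The finite limits of $(x,u)$ along these continuations are exactly the points of $T$, and $T$ has at most $d^n(d+1)^m$ points.

2) $T$ contains every isolated solution of the complex system $H(x,u,0)=0$.

3) If $F$ attains its minimum on $\Omega$, then $T$ contains a real point $(\bar x,\bar u)$ such that $(\bar x,\lambda^0,\bar u)$ solves (1) and $\bar x$ is a global minimizer of $F$ on $\Omega$. Thus $\bar x$ is weak efficient, and it is efficient if $\lambda^0\in R^p_{++}$.

4) Let $\mu_1,\mu_2,\dots$ be independent standard complex Gaussian variables. With probability one, all the polygons $\gamma_k=(1,\mu_1,\dots,\mu_k,0)$ are routes, and each point of $T$ is the limit along $\gamma_k$ for infinitely many $k$.

Theorem 3.1 rests on the next three results.

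**Lemma 3.1** Under (A) and (C), for almost all $(x^0,u^0)$ the set $\Gamma$ is a $C^1$ submanifold diffeomorphic to $[0,\infty)$, with endpoint $(x^0,u^0,1)$. All its other points have $\mu<1$.

**Proof:** Apply Lemma 2.2 to
$$\Psi(x,\mu,b)=(\Phi_b(x,\mu),b)\tag{6}$$
on $\Omega^0\times(0,\infty)\times R^m_{++}$. For almost all $(x^0,b)$, the point $x^0$ is a regular value of $\Phi_b$. Since $\Phi_b(\cdot,1)$ is the identity, $\Phi_b^{-1}(x^0)\cap\{\mu\le1\}$ is a one-dimensional manifold whose only boundary point is $(x^0,1)$. The variable $u$ is a $C^1$ function of $(x,\mu)$, and Lemma 2.3 applies. □

Fix such a start, and parametrize $\Gamma$ by $\tau\in[0,\infty)$.

**Lemma 3.2** Suppose that (A) and (C) hold.

(i) If $\tau_k\to\infty$ and $x(\tau_k)$ is bounded, then $u(\tau_k)$ is bounded and $\mu(\tau_k)\to0$.

(ii) If $\|x(\tau)\|\to\infty$, then $x(\tau)$ is an escape curve.

**Proof:** Let $\tau>0$ and $y\in\Omega$. Convexity gives $\nabla g(x)(x-y)\ge g(x)-g(y)$, and (2) gives $u^Tg(x)=-\mu\beta$. Multiplying (4) by $x-y$, we obtain

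$$\nabla F(x)^T(y-x)\ge-\mu\beta-u^Tg(y)+t(x-x^0)^T(x-y).\tag{7}$$

(i) With $y=x^0$, this gives
$$\sum_ju_j|g_j(x^0)|\le\beta+\|\nabla F(x)\|\,\|x-x^0\|.$$
Hence $u(\tau_k)$ is bounded. Suppose that a subsequence of the points of $\Gamma$ at $\tau_k$ converges to $(\bar x,\bar u,\bar\mu)$ with $\bar\mu>0$. Then $\bar u_jg_j(\bar x)=-\bar\mu b_j<0$ for every $j$. So the limit lies in $\Omega^0\times R^m_{++}\times(0,1]$, in which $\Gamma$ is closed. The limit therefore belongs to $\Gamma$, which is impossible because $\tau_k\to\infty$.

(ii) For fixed $y$ and large $\tau$ we have $(x-x^0)^T(x-y)>\beta$. Since $t\ge\mu$ and $u^Tg(y)\le0$, the right side of (7) is positive. □

Inequality (7) tests (4) against the direction of a fixed point. The next theorem tests it against the tangent of the path.

**Theorem 3.3 (Descent)** Suppose that (A) and (C) hold and that $f,g$ are definable. Then each coordinate of $\Gamma$ is eventually monotone. If $x(\tau)$ is unbounded, it is a descending escape curve.

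**Proof:** By Lemma 2.1, $\Gamma$ is a finite union of points and one-dimensional definable cells. One of these cells contains a tail of $\Gamma$, and it is definably homeomorphic to an interval. So every definable function on $\Gamma$ is eventually constant or strictly monotone. This proves the first assertion.

Suppose that $x(\tau)$ is unbounded. Then $r=\|x-x^0\|$ eventually increases strictly to $\infty$, and $x(\tau)$ is an escape curve by Lemma 3.2. Use $r$ as the parameter on the tail. The functions $x(r)$ and $\mu(r)$ are definable, and they are $C^1$ for large $r$. Since $(x-x^0)^Tx'(r)=r$, multiplying (4) by $x'(r)$ gives

$$\frac{d}{dr}F(x(r))=-\mu\frac{d}{dr}P(x(r))-tr.\tag{8}$$

The function $\frac d{dr}P(x(r))$ is definable, because $\nabla P=-\sum_jb_j\nabla g_j/g_j$ is. Hence it is either eventually less than $-r/2$ or eventually at least $-r/2$. The first case gives $P(x(r))\le\text{const}-r^2/4$. This is impossible, since $P$ is convex and therefore
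$$P(x(r))\ge P(x^0)-\|\nabla P(x^0)\|\,r.$$
So the second case holds. From (8) and $t\ge\mu$ we get

$$\frac{d}{dr}F(x(r))\le-\frac{tr}{2}<0\quad\text{for large }r.\tag{9}$$

Suppose that $F(x(r))$ does not tend to $-\infty$. Then $\int^\infty tr\,dr<\infty$ by (9). The definable function $tr^2$ has a limit in $[0,\infty]$, and convergence of the integral forces this limit to be $0$. Finally,
$$\|\nabla F(x)+\nabla g(x)^Tu\|=tr,\qquad |u^Tg(x)|=\mu\beta\le t\beta,$$
so (5) holds. □

**Proof of Theorem 3.1:** Lemma 3.1 gives the curve. By continuity of $H$, any limit point $(\bar x,\bar u,0)$ gives a solution of (1).

1) By Lemma 3.2(ii), $\|x(\tau)\|$ does not tend to infinity. Lemma 3.2(i) then gives a limit point with $\mu=0$.

2) By Theorem 3.3, $x(\tau)$ is bounded. By Lemma 3.2(i), $u(\tau)$ is bounded and $\mu(\tau)\to0$. All coordinates are bounded and eventually monotone. Hence they converge and have finite total variation. □

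A problem can have weak efficient solutions although the chosen weighted sum is unbounded below. A fixed rescaling removes this difficulty for almost all problems in the following sense. Let $\varphi(s)=s+\sqrt{1+s^2}$.

**Corollary 3.1** Suppose that (A) and (C) hold with definable data, and let $\lambda^0\in\Delta\cap R^p_{++}$. Use (2) with each objective $f_i$ replaced by $\varphi\circ f_i$.

(i) If $\max_if_i$ is coercive on $\Omega$, then almost every path has finite length and its $x$-component converges to a KKT point of MOP.

(ii) For almost all $(c_1,\dots,c_p)\in(R^n)^p$, the conclusion of (i) holds for the problem with objectives $f_i(x)+c_i^Tx$, provided only that this problem has a weak efficient solution.

**Proof:** (i) The function $\varphi$ is smooth and semialgebraic, with $\varphi'>0$ and $\varphi(s)>\max\{s,0\}$. So $\sum_i\lambda_i^0\varphi(f_i)$ is definable and coercive, and Theorem 3.1 applies. At the limit, the numbers $\lambda_i^0\varphi'(f_i(\bar x))$ are positive. Dividing them and $\bar u$ by their sum gives a solution of (1).

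(ii) Let $h_c(x)=\max_i(f_i(x)+c_i^Tx)$. If $x^*$ is weak efficient, then $h_c\ge\min_i(f_i(x^*)+c_i^Tx^*)$ on $\Omega$. It suffices to show that the set of $c$ for which $h_c$ is bounded below but not coercive is null. This set is definable, hence measurable.

Fix the differences $c_i-c_1$, so that $h_c(x)=h(x)+c_1^Tx$ with $h$ fixed. The set of $c_1$ for which $h_c$ is bounded below is convex, so its boundary is null. At an interior point, moving $c_1$ by $\pm\delta$ along each axis gives $h_c(x)\ge\delta\|x\|_\infty-\text{const}$. Fubini's theorem completes the proof. □

**Remark 3.1** Jiao, Lee and Pham [11, Theorem 4.1(ii)] prove the following. Let $\Omega$ be unbounded, closed and semialgebraic, and let $f$ be a polynomial map that is convenient and nondegenerate at infinity on $\Omega$ in their sense. Then every continuous selection of the $f_i$ that is bounded below on $\Omega$ is coercive there. This applies to $\max_if_i$. For this class, under (A) and (C), the existence of a weak efficient solution gives the conclusion of Corollary 3.1(i) without any perturbation.

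We now show that definability cannot be replaced by smoothness.

**Theorem 3.4 (Sharpness)** There are a coercive real analytic function $F$ on $R^2$ and a nonempty open set of points $x^0$ with the following property. For $f_1=\dots=f_p=F$, $g\equiv-1$ and every $u^0>0$, the component $\Gamma$ has no limit point with $\mu=0$.

**Proof:** Put
$$\xi(y)=y+2\sin y,\qquad w(y)=(1-\cos y)^2+\tfrac14+\tfrac18\sin24y,\qquad A(y)=-\int_0^yw\,\xi'.$$
The function $\xi$ is odd, $y/3\le\xi(y)\le3y$ for $y\ge0$, and $w\ge1/8$. The mean of $w\xi'$ over a period is $-1/4$, so $A(y)-y/4$ is periodic. At the zeros $y=\pm2\pi/3\pmod{2\pi}$ of $\xi'$ we have $w'=3\pm3\sqrt3/2>0$. So we can fix $M$ such that the periodic function $w'+M\xi'^2$ is positive.

With $z=x_1-\xi(y)$ and $\varepsilon>0$, define
$$W(x_1,y)=A(y)+\varepsilon e^{-y}-w(y)z+\tfrac M2\xi'(y)z^2+z^4.$$
This function is analytic. It is coercive in $(z,y)$, and hence in $(x_1,y)$. Its partial derivatives are
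$$W_{x_1}=-w+M\xi'z+4z^3,\qquad W_y=-(w'+M\xi'^2)z+O(z^2)-\varepsilon e^{-y},$$
where the $O(z^2)$ term is uniform in $y$ for $|z|\le1$.

Choose $z_0\in(0,1/4]$ small, and then $\varepsilon$ small. On the closed region $D=\{|z|\le z_0,\ y\ge-1\}$ there are then constants $K,c>0$ such that

$$-K\le W_{x_1}<0,\qquad W_y\le-c\ \text{ if }z=z_0,\qquad W_y\ge c\ \text{ if }z=-z_0.\tag{10}$$

Choose $\delta>0$ with $\delta^2K/c<1/3$, and set $F(x_1,x_2)=W(x_1,x_2/\delta)$. Take $x^0=(a_1,\delta a_2)$ with $|a_1|,|a_2|<z_0/8$. Then $(a_1,a_2)$ is an interior point of $D$. With $y=x_2/\delta$ and $\sigma=(1-\mu)/\mu$, the first block of (2) becomes

$$x_1-a_1=-\sigma W_{x_1},\qquad \delta^2(y-a_2)=-\sigma W_y.\tag{11}$$

Suppose that a solution has $(x_1,y)\in\partial D$. Then $\sigma>0$, and so $x_1>a_1$. There are three cases.

1) If $y=-1$, then $x_1\le-1/3+z_0<a_1$, a contradiction.

2) If $z=-z_0$, then $y<a_2$ by (10) and (11). Hence $x_1\le3|a_2|-z_0<a_1$, a contradiction.

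3) If $z=z_0$, then $y>a_2$, and (10) and (11) give
$$x_1-a_1\le\frac{\delta^2K}{c}(y-a_2)<\frac{y-a_2}{3}.$$
On the other hand, $\xi(y)\ge y/3-3|a_2|$, so
$$x_1-a_1\ge\frac{y-a_2}{3}+z_0-|a_1|-4|a_2|>\frac{y-a_2}{3},$$
a contradiction.

Since $\Gamma$ is connected, $(x_1,y)$ stays in $D$ on all of $\Gamma$. A limit point with $\mu=0$ would give a critical point of $W$ in $D$, contrary to (10). □

We turn to Theorem 3.2. The main point is that the uniqueness of the start solution makes the whole complex curve connected. The proof uses the standard argument for a fibration with a section.

**Lemma 3.3 (Connectedness)** If $f,g$ are polynomial and (A) holds, then $Z$ is a smooth connected complex algebraic curve for almost all $(x^0,u^0)\in\Omega^0\times R^m_{++}$.

**Proof:** By (A), no $g_j$ is the zero polynomial. The map $\Psi$ of (6) is a morphism on the Zariski open set
$$X=\{(x,\mu,b)\in\mathbb C^{n+1+m}:\mu\ne0,\ g_j(x)\neq0\text{ for all }j\}.$$
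Take $V$ from Lemma 2.4, and shrink it so that all $g_j(x^0)$ and $b_j$ are nonzero for $(x^0,b)\in V$. The complement of $V$ meets $R^{n+m}$ in a null set.

Over $V$, the map $\Psi$ has the continuous section $s(x^0,b)=(x^0,1,b)$, and its fibers are smooth curves. The set $\Psi^{-1}(V)$ is nonempty and Zariski open in $\mathbb C^{n+1+m}$, so it is connected.

Let $Y$ be the union, over $v\in V$, of the component of $\Psi^{-1}(v)$ that contains $s(v)$. Over a small ball $O\subset V$, identify $\Psi^{-1}(O)$ with $O\times S$, where $S$ is a fiber. The connected set $s(O)$ lies in $O\times S_0$ for one component $S_0$ of $S$. Hence $Y\cap\Psi^{-1}(O)=O\times S_0$.

It follows that $Y$ is open and closed in $\Psi^{-1}(V)$, so $Y=\Psi^{-1}(V)$. Thus every fiber over $V$ is connected. By (3), $Z$ is isomorphic to the fiber over $(x^0,b)$. □

**Proof of Theorem 3.2:** Fix a start as in Lemma 3.3.

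1) The curve $Z$ is a compact connected Riemann surface $\widehat Z$ with finitely many points removed, and $x,u,\mu$ are meromorphic on $\widehat Z$. Since $\Phi_b(\cdot,1)$ is the identity, $\mu$ is a local coordinate at the start. In particular, $\mu$ is not constant.

Let $\Sigma$ consist of $0$, $1$, the finite critical values of $\mu$ on $\widehat Z$, and the finite values of $\mu$ on $\widehat Z\setminus Z$. Then
$$\mu:Z\setminus\mu^{-1}(\Sigma)\to\mathbb C\setminus\Sigma$$
is a finite covering, and its total space is connected. By Bézout's theorem applied to (2), it has at most $d^n(d+1)^m$ sheets. The local coordinate at the start and path lifting give a unique continuation along every route.

Let $D^*$ be a small punctured disc about $0$. Its preimage is a finite union of punctured discs, which we call *ends*. On each end, $\mu=\zeta^q$ for a local coordinate $\zeta$ and an integer $q\ge1$, and $(x,u)$ is meromorphic at $\zeta=0$. Thus $T$ is the set of values of $(x,u)$ at $\zeta=0$ on those ends where there is no pole. There are no more ends than sheets, which bounds the size of $T$.

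Every continuation eventually stays in one end. Conversely, since the covering is connected, any given end can be entered by lifting a polygon from $1$ to a point of $D^*$. Adding the straight segment to $0$ gives a route whose continuation stays in that end. This proves 1).

2) The system $H=0$ has $n+m$ equations in $n+m+1$ unknowns, so each irreducible component of its zero set has dimension at least one. If $(\bar x,\bar u,0)$ is isolated in the slice $\mu=0$, there are therefore zeros with $\mu\ne0$ arbitrarily near it. Hence $(\bar x,\bar u)\in T$.

3) Let $x^*$ minimize $F$ on $\Omega$, and put $F^*=F(x^*)$. By (B) and Gordan's theorem, there is $v$ with $\nabla g_j(x^*)^Tv<0$ for all $j\in I(x^*)$. For small $\mu>0$, the point $y_\mu=x^*+\mu v$ satisfies $-g_j(y_\mu)\ge c\mu$ for all $j$. Here and below, $c$ and $K$ denote positive constants independent of $\mu$.

Put $r=\|x-x^0\|$, and consider on $\Omega^0$ the function
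$$E_\mu(x)=F(x)+\mu P(x)+\tfrac t2r^2.$$
Since $g$ is polynomial, each term of $P$ is at least $-K\log(2+r)$. Also $F\ge F^*$. So $E_\mu$ tends to $+\infty$ at infinity and at the boundary of $\Omega^0$, and it has a minimizer $x_\mu$. This point satisfies (4), so it gives a real point $(x_\mu,u_\mu,\mu)\in Z$ with $u_\mu>0$.

For small $\mu$ we have $\mu\le t\le2\mu$, and therefore
$$E_\mu(y_\mu)\le F^*+K\mu\log(1/\mu),\qquad \mu P(x)+\tfrac t2r^2\ge\mu\big(\tfrac14r^2-K\big).$$
Comparing $x_\mu$ with $y_\mu$ and enlarging $K$, we obtain

$$\big(F(x_\mu)-F^*\big)+\tfrac\mu4\|x_\mu-x^0\|^2\le K\mu\log(1/\mu).\tag{12}$$

Both terms on the left are nonnegative. Hence $F(x_\mu)\to F^*$ and $\|x_\mu\|^2=O(\log(1/\mu))$.

Choose a sequence $\mu\to0$ along which the points $(x_\mu,u_\mu,\mu)$ lie in one end. A pole of $x$ on that end would give $\|x_\mu\|\ge c\mu^{-1/q}$, contrary to the logarithmic bound. So $x_\mu\to\bar x\in\Omega$ along this sequence, and $F(\bar x)=F^*$.

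Suppose that $u_\mu$ is unbounded along the sequence. Dividing (2) by $\|u_\mu\|$ and passing to a subsequence gives a nonzero $\hat u\ge0$ with $\nabla g(\bar x)^T\hat u=0$ and $\hat u_jg_j(\bar x)=0$ for all $j$. This contradicts (B). So a subsequence of $u_\mu$ converges to some $\bar u\ge0$. Then $(\bar x,\bar u)\in T$, and $(\bar x,\lambda^0,\bar u)$ solves (1).

4) Apart from the prescribed endpoints $0$ and $1$, each of the countably many segments involved meets $\Sigma$ with probability zero. So all $\gamma_k$ are routes almost surely.

Fix a point of $T$, an end that converges to it, and an open disc $O\subset D^*$. Call a sheet over $O$ *good* if it lies in that end. If the continuation reaches a good sheet at the vertex $\mu_k$, then $\gamma_k$ leads to the chosen point.

Since the covering is connected, each sheet over $O$ is carried to a good sheet by some closed polygon in $\mathbb C\setminus\Sigma$ based at the center of $O$. By repeating vertices, we may assume that these finitely many polygons have the same number $N$ of vertices, counting the first and the last. Each polygon keeps its effect if its vertices move within sufficiently small discs. It also keeps its effect if it is preceded by a segment inside $O$.

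Consider the event that $\mu_{k+1}\in O$ and that the next $N$ vertices fall in the discs belonging to the sheet reached at $\mu_{k+1}$. Conditionally on $\mu_1,\dots,\mu_k$, its probability is at least some $\eta>0$ that does not depend on $k$ or on these vertices. On this event, $\gamma_{k+N+1}$ leads to the chosen point. So $\ell$ consecutive blocks of $N+1$ steps all fail with probability at most $(1-\eta)^\ell$. Almost surely, infinitely many blocks succeed. Since $T$ is finite, this holds for all its points simultaneously. □

**Remark 3.2** For convex $g$ satisfying (A), condition (D) implies the hypothesis of part 3). Let $x^k$ minimize $F$ on $\Omega\cap\{\|x-x^0\|\le k\}$. If $F$ has no minimizer on $\Omega$, then $\|x^k\|\to\infty$. Moreover, $\nabla F(x^k)^T(y-x^k)\ge0$ for $y\in\Omega$ and $k\ge\|y-x^0\|$. So $x^k$ is a weak solution at infinity.

**Remark 3.3** Theorem 3.2 also reaches efficient values that minimize no weighted sum. For $a\in R^p$, apply it to the polynomial problem
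$$\min\ \alpha\quad\text{s.t.}\quad f_i(x)-a_i-\alpha\le0\ \ (i=1,\dots,p),\qquad g(x)\le0.$$
This problem inherits (A). It also inherits (B), because the $\alpha$-component of a vanishing nonnegative combination forces the multipliers of the new constraints to vanish. The $x$-part of each minimizer is weak efficient. If $a=f(x^*)$ with $x^*$ efficient, then the minimum is $0$ and every minimizer satisfies $f(\bar x)=f(x^*)$.

## 4. Conclusion

For definable data with convex constraints and a Slater point, the combined homotopy converges from almost every start unless there is a descending escape curve. In particular, a coercive weighted objective is enough, although it is not enough for general analytic data. The limit of the real path is guaranteed only to be a KKT point.

For polynomial data satisfying (A) and (B), the same equations and almost any single start lead to a weak efficient solution whenever the weighted problem has a minimizer. These continuations may leave the real feasible set. We give no explicit bound on the number of random routes needed and no rule for stopping.
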